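# A Short Proof of the Local Linear Convergence of ADMM on Quadratic or Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Boley's theorem that the Alternating Direction Method of Multipliers (ADMM) eventually converges linearly on a convex quadratic or linear program in standard form, provided the solution and its multipliers are unique and strictly complementary. Uniqueness makes the iteration a Euclidean contraction on an explicit ball around the solution. One triangle inequality then shows that every pass outside the ball reduces the error by a fixed amount. The proof needs no prior convergence theorem, error bound, or eigenvalue analysis. It also bounds the number of passes before linear convergence begins.

**Keywords:** ADMM, linear programming, quadratic programming, nonexpansive maps.

**AMS Classification:** 65K05, 90C05, 90C20.

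## 1 Introduction

ADMM is a standard method for large convex problems [3]. We study it on the quadratic or linear program (QP or LP)

$$\min\ \tfrac12 x^TQx+c^Tx \quad\text{s.t.}\quad Ax=b,\ x\ge 0, \tag{1}$$

where $x\in\mathbb R^n$ and $Q$ is symmetric positive semi-definite, possibly zero. Boley [2, Theorem 14] proved that if (1) has a unique solution and unique multipliers for $x\ge0$, and these are strictly complementary, then ADMM eventually converges linearly. His proof quotes the global convergence theorem for ADMM [3, 6] to bring the iterates near the solution. It then locates the eigenvalues of the local iteration matrix, examines the Jordan structure of an augmented matrix, and builds an adapted norm that traps the iterates.

Other routes to this theorem are now known. Liang, Fadili and Peyré [10] combine global convergence with partial smoothness and a spectral analysis of the linearized iteration. A second route combines the descent inequality for ADMM with an error bound, such as Robinson's for polyhedral multifunctions [15]; see [8, 16, 17]. A third combines global convergence with the theorem of Lins [11, Theorem 4.2] that convergent orbits of a piecewise affine nonexpansive map on $\mathbb R^n$ converge linearly. These routes also cover problems with non-unique solutions, which we do not treat. Raghunathan and Di Cairano [14] obtain explicit global rates, assuming a positive definite reduced Hessian and linearly independent active constraints.

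Our argument replaces the convergence theorem, the error bound and the spectral analysis by two one-line estimates. Under Boley's hypotheses, the parallelogram law gives the local iteration matrix a Euclidean norm $q<1$ (it acts on a ball of explicit radius $\delta$). The triangle inequality then shows that the errors $r_k$ satisfy

$$r_{k+1}\le r_k-(1-q)\min\{r_k,\delta\}$$

at every pass. The whole theorem is read off from this, with no subsequences or limit points. So is a bound of about $r_0/((1-q)\delta)$ on the length of the transient phase, which [2] leaves unquantified. Bounds of this kind in more general settings, with different constants, appear in [4, 10].

The ingredients have earlier sources. The recurrence in section 3 is the Douglas–Rachford form of ADMM [6, 7, 12], written out for bound-constrained QPs in [14]. The strict decrease of distances under averaging goes back to Krasnosel'skiĭ [9]. Passing from local to global contraction by subdividing a path is a familiar device in metric fixed point theory; compare Edelstein [5]. Closest in spirit are Nussbaum [13] and Akian, Gaubert and Nussbaum [1, Theorem 6.8], who derive geometric convergence of all orbits of a nonexpansive map from the spectral radius of its derivative or semiderivative at a fixed point. Our contribution is the elementary proof for ADMM and the estimate it yields. None of these results is assumed in it.

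Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The operations $|\cdot|$, $\max$, $\min$ and $\operatorname{sign}$ act on vectors elementwise.

Section 2 states the iteration, section 3 reduces it to a recurrence in one vector, and section 4 proves the theorem. The proof is complete at that point. Section 5 adapts it to over-relaxation and to unique solutions without strict complementarity. Section 6 gives examples, and section 7 concludes.

## 2 ADMM Iteration

We call $(x,y)$ a *KKT pair* for (1) if

$$Ax=b,\qquad Qx+c+y\in\operatorname{range}(A^T),\qquad x\ge0,\quad y\le0,\quad x^Ty=0. \tag{2}$$

Since (1) is convex, this says that $x$ is a solution and $y$ is a corresponding multiplier vector for $x\ge0$, with the sign convention of [2]. The pair is *strictly complementary* if, for each $i$, one of $x_i,y_i$ is non-zero. We assume that $Ax=b$ is solvable, but need no condition on the rank of $A$.

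Fix a penalty $\rho>0$. The iteration, with scaled multiplier $u$, is as follows.

> **Algorithm 1: One Pass of ADMM**
>
> Given $z^{[k]},u^{[k]}$:
>
> 1. $x^{[k+1]}=\operatorname{argmin}\left\{\tfrac12x^TQx+c^Tx+\tfrac\rho2\|x-z^{[k]}+u^{[k]}\|^2 : Ax=b\right\}$.
> 2. $z^{[k+1]}=\max\{0,\ x^{[k+1]}+u^{[k]}\}$.
> 3. $u^{[k+1]}=u^{[k]}+x^{[k+1]}-z^{[k+1]}$.

Put $v^{[k]}=z^{[k]}+u^{[k]}$. Step 3 gives $v^{[k+1]}=x^{[k+1]}+u^{[k]}$. Hence, by step 2, the iterates after every pass satisfy

$$z=\max\{0,v\},\qquad u=\min\{0,v\},\qquad z-u=|v|. \tag{3}$$

The starting point is arbitrary. If it violates (3), we start counting after the first pass, so that (3) holds for all $k\ge0$.

## 3 ADMM as an Averaged Recurrence

**Lemma 1.** *Step 1 has the form $x^{[k+1]}=N|v^{[k]}|+h$ for a fixed matrix $N$ and vector $h$. The matrix $K=2N-I$ satisfies $\|K\|\le1$, and*

$$v^{[k+1]}=T(v^{[k]}),\qquad\text{where}\quad T(v)=\tfrac12\bigl(v+K|v|\bigr)+h. \tag{4}$$

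**Proof:** Consider step 1 with an arbitrary vector $w$ in place of $z^{[k]}-u^{[k]}=|v^{[k]}|$. Its objective is strongly convex, so it has exactly one minimizer $x$, characterized by

$$Ax=b,\qquad Qx+c+\rho(x-w)\in\operatorname{range}(A^T). \tag{5}$$

These are linear equations in $(x,w)$, so $x=Nw+h$ for some fixed $N,h$.

Subtract the conditions for $w=0$ from (5). The vector $s=Nw$ then satisfies $As=0$ and $Qs+\rho(s-w)\in\operatorname{range}(A^T)$. Taking the inner product with $s$ gives $\rho\,s^T(w-s)=s^TQs$, and therefore

$$\|Kw\|^2=\|2s-w\|^2=\|w\|^2-\tfrac4\rho\,s^TQs\le\|w\|^2. \tag{6}$$

Finally, with $v=v^{[k]}$, we have $v^{[k+1]}=x^{[k+1]}+u^{[k]}=N|v|+h+\tfrac12(v-|v|)=T(v)$. ∎

**Lemma 2.** *The map $v\mapsto(x,y)=(\max\{0,v\},\ \rho\min\{0,v\})$ is a bijection from the fixed points of $T$ onto the KKT pairs. At a fixed point, $x=N|v|+h$.*

**Proof:** The map is a bijection from $\mathbb R^n$ onto the pairs with $x\ge0$, $y\le0$, $x^Ty=0$, with inverse $v=x+y/\rho$. Since $T(v)=N|v|+h+y/\rho$, we have $T(v)=v$ iff $x=N|v|+h$. By (5) with $w=|v|=x-y/\rho$, this holds iff $Ax=b$ and $Qx+c+y\in\operatorname{range}(A^T)$. ∎

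## 4 Unique Solution: Linear Convergence

**Theorem 3.** *Suppose (1) has a unique solution $x^*$ and a unique multiplier vector $y^*$ for $x\ge0$, and that they are strictly complementary. Define*

$$v^*=x^*+y^*/\rho,\qquad \delta=\min_i|v_i^*|>0,\qquad D=\operatorname{Diag}(\operatorname{sign}v^*),\qquad M=\tfrac12(I+KD).$$

*Then $q=\|M\|<1$. From any starting point, the errors $r_k=\|v^{[k]}-v^*\|$ satisfy*

$$r_{k+1}\le r_k-(1-q)\min\{r_k,\delta\}\qquad\text{for all }k\ge0. \tag{7}$$

*Consequently ADMM eventually converges linearly to the solution. Specifically, let*

$$k_0=\max\left\{0,\ \left\lceil\frac{r_0-\delta}{(1-q)\,\delta}\right\rceil\right\}.$$

*Then for all $k\ge k_0$,*

$$v^{[k+1]}-v^*=M(v^{[k]}-v^*),\qquad r_{k+1}\le q\,r_k,\qquad r_k\le\delta\,q^{k-k_0}, \tag{8}$$

*and $\operatorname{sign}v^{[k]}=\operatorname{sign}v^*$ for all $k>k_0$. Each of $\|x^{[k+1]}-x^*\|$, $\|z^{[k]}-x^*\|$ and $\|u^{[k]}-y^*/\rho\|$ is at most $r_k$.*

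**Proof:** By Lemma 2, $v^*$ is the only fixed point of $T$. Since $\|K\|\le1$ and taking absolute values does not increase distances, (4) gives

$$\|T(v)-T(v')\|\le\|v-v'\|\qquad\text{for all }v,v'. \tag{9}$$

a. *Inside the ball.* If $\|e\|\le\delta$, no entry of $v^*+e$ has sign opposite to that entry of $v^*$. So $|v^*+e|=|v^*|+De$, and

$$T(v^*+e)=v^*+Me. \tag{10}$$

Choose $e$ with $\|e\|=\delta$ and $\|Me\|=q\delta$. Then $Me\ne e$, since otherwise $v^*+e$ would be a second fixed point. By the parallelogram law,

$$q^2\delta^2<\|Me\|^2+\|e-Me\|^2=\tfrac12\bigl(\|e\|^2+\|KDe\|^2\bigr)\le\delta^2.$$

Hence $q<1$.

b. *From any point.* Let $t=\min\{r_k,\delta\}$, and let $p$ be the point on the segment from $v^*$ to $v^{[k]}$ at distance $t$ from $v^*$. By (9) and (10),

$$r_{k+1}\le\|T(v^{[k]})-T(p)\|+\|T(p)-v^*\|\le(r_k-t)+qt.$$

This is (7).

c. *Consequences.* By (7), $r_k$ never increases, and it falls by at least $(1-q)\delta$ per pass while it exceeds $\delta$. Hence $r_k\le\delta$ for $k\ge k_0$, and (10) gives (8). For $k>k_0$ we have $r_k\le q\delta<\delta$, so $v^{[k]}$ has the signs of $v^*$. The bounds on $z^{[k]}$ and $u^{[k]}$ follow from (3). The bound on $x^{[k+1]}$ follows from $x^{[k+1]}-x^*=\tfrac12(I+K)(|v^{[k]}|-|v^*|)$. ∎

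**Remark 4.** Theorem 3 also recovers the finer conclusions reached in the proof of [2, Theorem 14]. The iterate used there is $|v^{[k]}|$, and its flags are the signs of $v^{[k]}$, which are constant for $k>k_0$. The final iteration matrix there is $\tfrac12(I+DK)=DMD$, which has the same spectral radius $\sigma(M)$ as $M$. Since $\|M^j\|^{1/j}\to\sigma(M)$, (8) gives $r_k=O((\sigma(M)+\epsilon)^k)$ for every $\epsilon>0$. For an LP, (6) shows that $K$ is orthogonal. Then $M$ is normal and $q=\sigma(M)$.

## 5 Over-Relaxation and Degenerate Solutions

Relaxed ADMM [3, 6] replaces $x^{[k+1]}$ in both steps 2 and 3 by $\alpha x^{[k+1]}+(1-\alpha)z^{[k]}$. The choice $\alpha=1$ is Algorithm 1. The proof above extends to this method, and it uses strict complementarity only to make the local map linear. Positive homogeneity is enough, as in [1, 11].

**Theorem 5.** *Suppose (1) has exactly one KKT pair $(x^*,y^*)$, not necessarily strictly complementary, and let $0<\alpha<2$. Put $v^*=x^*+y^*/\rho$, and let $\delta$ be the smallest non-zero $|v_i^*|$ (take $\delta=1$ if $v^*=0$). Then there is a $q\in[0,1)$, independent of the starting point, such that the errors $r_k=\|v^{[k]}-v^*\|$ of relaxed ADMM satisfy (7).*

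**Proof:** Relations (3) still hold. With $\theta=\alpha/2\in(0,1)$, the recurrence becomes $v^{[k+1]}=T_\alpha(v^{[k]})$, where

$$T_\alpha(v)=(1-\alpha)v+\alpha T(v)=(1-\theta)v+\theta K|v|+\alpha h.$$

This map satisfies (9), and its only fixed point is $v^*$.

Define $\varphi(e)_i=\operatorname{sign}(v_i^*)\,e_i$ if $v_i^*\ne0$, and $\varphi(e)_i=|e_i|$ otherwise. Then $\|\varphi(e)\|=\|e\|$. For $\|e\|\le\delta$ we have $|v^*+e|=|v^*|+\varphi(e)$, so

$$T_\alpha(v^*+e)=v^*+F(e),\qquad F(e)=(1-\theta)e+\theta K\varphi(e).$$

The map $F$ is continuous and positively homogeneous. Let $q\delta$ be the maximum of $\|F\|$ on the sphere of radius $\delta$, so that $\|F(e)\|\le q\|e\|$ for all $e$. At a maximizer $e$, uniqueness of the fixed point gives $K\varphi(e)\ne e$. Hence

$$q^2\delta^2=(1-\theta)\|e\|^2+\theta\|K\varphi(e)\|^2-\theta(1-\theta)\|e-K\varphi(e)\|^2<\delta^2.$$

Step b of the proof of Theorem 3 now applies with $T_\alpha$ in place of $T$. ∎

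## 6 Examples

**Example 1.** Both (7) and the count $k_0$ can be exact. Minimize $x_1$ subject to $x_2=1$ and $x\ge0$, with $\rho=1$. Then

$$T(v)=\bigl(\max\{0,v_1\}-1,\ \min\{0,v_2\}+1\bigr),\qquad v^*=(-1,1),\qquad\delta=1,\qquad M=0.$$

Start from $z^{[0]}=(m,1)$ and $u^{[0]}=0$, where $m$ is a positive integer. Then $v^{[k]}=(m-k,1)$ for $0\le k\le m+1$, so (7) is an equality at every pass. The linear recurrence in (8) begins exactly at $k_0=m$, and the signs first agree with those of $v^*$ at $k_0+1$. The passes before that are an instance of the constant-step regime described in [2].

**Example 2.** The count can also be pessimistic. For the LP of [2, Example 1], the reported values are $|v^*|\approx(99.8958,\,0.0042,\,0.8334,\,0.5833)$ and $\sigma(M)\approx0.7217$, which equals $q$ by Remark 4. A zero start gives $k_0\approx9\cdot10^4$, whereas the run reported there enters its final regime at pass 133.

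## 7 Conclusions

When (1) has a unique, strictly complementary KKT pair, the eventual linear convergence of ADMM follows from two facts. The iteration is the average of the identity and a nonexpansive map, and it is affine near its only fixed point. The same argument bounds the transient phase. With uniqueness retained, it also covers relaxation parameters in $(0,2)$ and the failure of strict complementarity.

The constants $q$ and $\delta$ depend on the solution, and we have not estimated them from the problem data. For problems with several KKT pairs we refer to [11, 16, 17].
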